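# The Value of Discarded Information in Dynamic Decision Problems with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient information approach of Tavafoghi, Ouyang and Teneketzis gives conditions under which agents may discard part of their private information, and asserts that public randomization can take its place. We ask how much the discarded information can be worth. We show that the assertion is false, and we determine the worst-case loss.

We start from any finite dynamic team and add private signals, generated from the agents' joint history, that the conditions allow the agents to discard while they keep their original histories. The outcomes attainable with such signals form an explicit polytope. When the team problem is repeated independently, their largest value per episode converges to the optimum of a centralized problem with one constraint per agent: the entropy of the agent's actions given its own information is at most the entropy of the joint actions given the joint information. If two agents have a choice of action, the resulting loss is positive whenever centralization helps at all. A similar formula holds under one-step delayed sharing of a jointly observed state with positive transitions. Finally, consider a repeated one-stage team without monitoring, in which two agents have a choice of action and the compression keeps only the current observation. There the discarded information can be worth the whole gain from centralization, up to a constant.

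## I. Introduction

### A. Background and Motivation

In a dynamic team, each agent's information grows with time, and so does the domain of its strategy. The common information approach [2] compresses what the agents share and leaves their private information intact. Tavafoghi, Ouyang and Teneketzis [1] proposed compressing the private information as well. Their notion of *sufficient private information* requires, in particular, that whenever the agents use compressed strategies, what an agent discards tells it nothing more about what the others retain.

Theorem 2 of [1] states that the discarded information can then be replaced by a public randomization device, with no change in any expected utility. Theorem 3 of [1] deduces a dynamic program for globally optimal strategies.

The requirement above is tested only on strategies that ignore the discarded information. Other strategies feed that information back into the system through the actions. This suggests the following question. *Given the compressed problem, how much can the discarded information be worth?* The answer in [1] is zero. We show that the answer can be positive, and that it is governed by the randomness of the agents' actions.

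### B. Related Literature

Kao and Subramanian [3] restate the conditions of [1] as a lossless compression and develop an approximate theory under different conditions. Tang, Subramanian and Teneketzis [4] study compression in games. They show that *mutually sufficient information* can lose equilibrium payoffs and that the stronger *unilaterally sufficient information* preserves them. We know of no earlier determination of the loss under the conditions of [1].

In one-stage problems, signals that leave every agent's belief unchanged are called belief-invariant or no-signaling [5], [6]. They can be more useful than common randomness, as Popescu and Rohrlich [7] showed in physics and Anantharam and Borkar [8] in control; see also [9]. That known separation is the one-stage case of our question. The dynamic effect studied here is different, since it occurs even in teams for which no-signaling correlations are useless.

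We borrow several ideas. We describe strategies in sequence form [10], and use recommended actions as signals as in [11]. Our linear constraints resemble the sub-no-signaling inequalities of Lancien and Winter [12]. Treating entropy as a stock that is built up and then spent comes from the theory of repeated games [13], [14]. Our example uses the guessing game of [15]. Section VI compares our results with the closest of these works.

### C. Contribution

We first give a two-agent counterexample to Theorems 2 and 3 of [1]. We then obtain the following results for finite teams.

1. When the agents retain their original histories, we characterize exactly the outcomes that discardable signals make possible (Theorem 1).
2. For independent repetitions of any such team, we give an entropy formula for the largest long-run value of these signals (Theorem 2).
3. If two agents have a choice of action, the worst-case long-run loss is zero only when decentralization itself costs nothing (Theorem 3).
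4. For repeated one-stage teams without monitoring, with two such agents, compression to the current observation can lose the entire long-run gain from centralization. Imposing the conditions under all strategies reduces the worst case to the no-signaling gap (Theorem 4).
5. We extend the entropy formula to a controlled Markov model with one-step delayed sharing, positive transitions and two such agents (Theorem 5).

### D. Organization

Section II describes the model, and Section III presents the counterexample. Section IV defines discardable signals. Section V states the main results, and Section VI discusses them. Section VII treats controlled Markov dynamics, and Section VIII concludes. All theorems and lemmas are proved in the Appendix.

### Notation

Upper case letters denote random variables and lower case letters their realizations. Subscripts index time, superscripts index agents, and $-i$ refers to all agents other than $i$. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information and $\mathsf h$ for the binary entropy function, all in bits. Numbered statements of [1] refer to its arXiv version.

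## II. Model

*1) System dynamics:* We use the model of [1] with a common utility. There are $N$ agents and $T$ stages, and all variables take finitely many values. The state, the private observations and the common observation satisfy
$$X_{t+1}=f_t(X_t,A_t,W^x_t),\qquad Y^i_t=O^i_t(X_t,A_{t-1},W^i_t),\qquad Z_t=O^c_t(X_t,A_{t-1},W^c_t),$$
where $X_1$ and the noise variables are independent. Agent $i$ chooses $A^i_t\in\mathcal A^i_t$. It is *active* if $|\mathcal A^i_t|\ge2$ for some $t$.

*2) Information structure:* The common information is $C_t=Z_{1:t}$. Agent $i$ knows $H^i_t=(C_t,Y^i_{1:t},A^i_{1:t-1})$, and its private information $P^i_t$ is the part of $H^i_t$ outside $C_t$. The joint history is $H_t=(H^1_t,\dots,H^N_t)$.

The law of $(Z_t,Y_t)$ given $(H_{t-1},A_{t-1})$ does not depend on the strategies. Let $\kappa(h_t)$ be the product of these conditional probabilities along $h_t$. We consider only *feasible* histories, those with $\kappa(h_t)>0$, and their projections $h^i_t$.

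*3) Strategies and utilities:* A *profile* consists of strategies $\mu^i_t(a^i_t\mid h^i_t)$, one for each agent. A *centralized strategy* is a family of kernels $q_t(a_t\mid h_t)$. Its *plan* is $w_t(h_t,a_t)=\prod_{\tau\le t}q_\tau(a_\tau\mid h_\tau)$, so that $\mathbb P\{h_t,a_t\}=\kappa(h_t)w_t(h_t,a_t)$. Plans are exactly the nonnegative solutions of
$$\sum_{a_t}w_t(h_t,a_t)=w_{t-1}(h_{t-1},a_{t-1}),\qquad w_0=1. \tag{1}$$
In the same way, $\mu^i$ has an *individual plan* $m^i_t(h^i_t,a^i_t)=\prod_{\tau\le t}\mu^i_\tau(a^i_\tau\mid h^i_\tau)$. Individual plans are characterized by the analogue of (1).

The team receives $\sum_tu_t(X_t,A_t)$. The conditional mean $\bar u_t(h_t,a_t)$ of the stage utility is strategy independent, so the expected total utility is the linear function
$$J(w)=\sum_t\sum_{h_t,a_t}\kappa(h_t)\,w_t(h_t,a_t)\,\bar u_t(h_t,a_t).$$
We call this problem $G$. Its optimal value over profiles is $V(G)$, and its optimal value over centralized strategies is $V^c(G)$. We put $\Delta=\sum_t(\max u_t-\min u_t)$.

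**Special Cases:**

*1) Repeated teams:* In $G^n$ the agents play $n$ independent copies of $G$, called episodes, one after another and with perfect recall. At the start of each episode they may also be shown, privately or commonly, fixed functions of the joint record of the earlier episodes. We call these functions the *disclosure rule*. Under full disclosure, private information concerns only the current episode, so its domain does not grow with $n$.

*2) One-stage teams:* Here $T=1$, there is no common observation, $Y=(Y^1,\dots,Y^N)$ has law $p$, and the utility is $u(Y,A)$. The *no-signaling value* $V^{ns}(G)$ is the largest $\mathbb E\,u(Y,A)$ over kernels $q(a\mid y)$ with $\mathsf I(A^i;Y^{-i}\mid Y^i)=0$ for all $i$.

## III. Strategies and Beliefs

We recall Definition 2 of [1]. We need only compression maps that do not depend on the strategies. Given $S^i_t=\zeta^i_t(P^i_t,C_t)$, call a profile *compressed* if each agent $i$ uses only $(S^i_t,C_t)$ at time $t$.

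**Definition 1** (Sufficient private information [1]). The variables $S^i_t$ are *sufficient private information* if, for all $i$ and $t$:

- (i) $S^i_t$ is a function of $S^i_{t-1}$ and agent $i$'s new information;
- (ii) under every profile, $(S_{t+1},Z_{t+1})$ has the same law given $(H_t,A_t)$ as given $(S_t,C_t,A_t)$;
- (iii) under every compressed profile, $\mathbb E\{u_t\mid H^i_t,A_t\}=\mathbb E\{u_t\mid S^i_t,C_t,A_t\}$;
- (iv) under every compressed profile, $S^{-i}_t$ has the same law given $H^i_t$ as given $(S^i_t,C_t)$.

Whenever we verify this definition, $\bar u_t$ is a function of $(S_t,C_t,A_t)$. In that case (iii) follows from (iv). Indeed, under a compressed profile, conditioning on $A_t$ reweights the law of $S_t^{-i}$ by a factor that depends only on $(s_t,c_t,a_t)$.

The sufficient information based (SIB) strategies of [1] use $S^i_t$, a belief computed from $C_t$, and public randomization. They are mixtures of compressed profiles, so they earn no more than the best compressed profile.

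**Example 1.** There are two agents with binary actions and no common observation. At each time, agent $i$ sees a fresh fair bit $Y^i_t$ and tries to guess the bit of the other agent $j$:
$$u_t=\mathbf 1_{\{A^1_t=Y^2_t\}}+\mathbf 1_{\{A^2_t=Y^1_t\}}.$$
At time 1, agent $i$ also sees a private fair bit $K^i$. All these bits are independent. The state stores $E^i=K^i\oplus A^i_1$, and at each $t\ge2$ agent $i$ also sees
$$R^i_t=Y^j_t\oplus E^j .$$

We claim that $S^i_t=Y^i_t$ is sufficient private information. Conditions (i) and (ii) are immediate, and so is (iv) at $t=1$. Under a compressed profile, $E^j$ is a fair bit independent of $K^i$, of all the $Y$'s and of all the actions. For $t\ge 2$, the vector $(Y^j_t,R^i_2,\dots,R^i_t)$ is an invertible linear image of $(Y^j_2,\dots,Y^j_t,E^j)$. It is therefore uniform and independent of agent $i$'s other data. This proves (iv), and hence (iii).

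Every SIB profile guesses each bit correctly with probability $1/2$, and so earns $T$. Now let $A^i_1=K^i$, and let $A^i_t=R^i_t$ for $t\ge2$. Then $E^1=E^2=0$, every guess after time 1 is correct, and the team earns $2T-1$. Thus Theorems 2 and 3 of [1] fail for every $T\ge2$.

The proof in [1] represents the discarded information by one residual variable per agent, and it has two gaps. Its Lemma 2 applies (iv) under an arbitrary profile, although (iv) is assumed only for compressed profiles. In addition, that lemma concerns each residual separately, whereas the proof then uses the independence of the whole vector of residuals from the retained information. Theorem 4 below measures the two gaps separately.

## IV. Discardable Signals

To make our question precise, we fix what the agents retain and vary what they discard.

A *signal scheme* for $G$ is a family of kernels $\beta_t(r_t\mid h_t,r_{1:t-1})$ on finite sets, where $r_t=(r^1_t,\dots,r^N_t)$. In the problem $G^\beta$, the vector $R_t$ is drawn from $\beta_t$ after the observations of time $t$, and agent $i$ privately sees $R^i_t$ before it acts. The dynamics and utilities are those of $G$. This is again an instance of the model, with state $(X_t,H_t,R_{1:t})$. The symbols $H_t$, $H^i_t$ and $P^i_t$ continue to denote the histories of $G$, without the signals.

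**Definition 2** (Discardable signals). A scheme $\beta$ is *discardable* if $S^i_t=P^i_t$ is sufficient private information in $G^\beta$. We let $\widehat V(G)$ be the supremum of $V(G^\beta)$ over discardable schemes.

The compressed profiles of $G^\beta$ are the profiles of $G$. Hence $\widehat V(G)-V(G)$ is the largest loss that the compression can cause.

Write $\beta(r_{1:t}\mid h_t)=\prod_{\tau\le t}\beta_\tau(r_\tau\mid h_\tau,r_{1:\tau-1})$, and let $\beta^i(r^i_{1:t}\mid h_t)$ be its marginal for agent $i$.

**Lemma 1.** *A scheme is discardable if and only if, for all $i$ and $t$, the marginal $\beta^i(\cdot\mid h_t)$ depends on $h_t$ only through $h^i_t$.*

A profile $g$ in $G^\beta$ *induces* the plan
$$w_t(h_t,a_t)=\sum_{r_{1:t}}\beta(r_{1:t}\mid h_t)\prod_{\tau\le t}\prod_{j}g^j_\tau(a^j_\tau\mid h^j_\tau,r^j_{1:\tau}). \tag{2}$$
This array satisfies (1), and the expected utility of $g$ is $J(w)$. In particular, $V(G^\beta)\le V^c(G)$ for every scheme.

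**Remark 1.** Definition 2 covers every instance of Definition 1 with two further properties: $(S^i_{t+1},C_{t+1})$ determines $(S^i_t,A^i_t)$, and $\bar u_t$ is a function of $(S_t,C_t,A_t)$. To see this, let $G$ have private observations $S^i_t$ and common observations $Z_t$. Condition (ii), applied to the uniformly random profile, gives its transition law. The original private observations then form a discardable scheme for $G$.

## V. Main Results

We first describe everything that discardable signals can achieve. For a plan $w$, let $w^i_t(h_t,a^i_t)=\sum_{a^{-i}_t}w_t(h_t,a_t)$.

**Theorem 1** (Attainable outcomes). *A plan $w$ is induced by some profile under some discardable scheme if and only if there are individual plans $m^1,\dots,m^N$ such that*
$$w^i_t(h_t,a^i_t)\le m^i_t(h^i_t,a^i_t)\qquad\text{for all } i,\ t,\ h_t,\ a^i_t. \tag{3}$$
*Signals $R^i_t\in\mathcal A^i_t$ suffice. Consequently, $\widehat V(G)$ is attained, and it is the value of a linear program whose size is polynomial in the size of the history tree.*

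At $t=1$ both sides of (3) sum to one over $a^i_1$, so (3) is the no-signaling condition. At later times the left side carries the probabilities of the other agents' past actions, and the right side does not. Past randomization therefore creates slack.

The scheme in the proof turns this slack into information. It recommends actions, and it follows the target plan as long as everyone has complied. Once another agent has failed to comply, it sends agent $i$ misleading recommendations. These are weighted so as to cancel the informative ones exactly when the agents ignore their signals.

We next determine the rate at which slack can be turned into information. For a plan $w$, define
$$D_i(w)=\sum_{t=1}^T\big[\mathsf H(A_t\mid H_t)-\mathsf H(A^i_t\mid H^i_t)\big],\qquad
W(G)=\max\{J(w): D_i(w)\ge0\ \text{ for all } i\}. \tag{4}$$
Each $D_i$ is concave (Lemma 2 in the Appendix), so (4) is a convex program.

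**Theorem 2** (Entropy formula). *For every finite team $G$ there is a constant $c$ such that, for every $n\ge2$ and every disclosure rule, $V(G^n)=nV(G)$ and*
$$nW(G)-c\sqrt{n\log n}\ \le\ \widehat V(G^n)\ \le\ nW(G).$$

By the chain rule, the constraint $D_i(w)\ge0$ is equivalent to
$$\sum_t\mathsf I(A^i_t;H_t\mid H^i_t)\ \le\ \sum_t\mathsf H(A^{-i}_t\mid A^i_t,H_t). \tag{5}$$
The left side measures how much agent $i$'s actions depend on information that it does not retain. The right side is the residual randomness of the other agents' actions. Each bit of the latter pays for one bit of the former.

One might hope that some broad class of teams is immune to this effect. The next result rules this out.

**Theorem 3** (When compression is safe). *Suppose that at least two agents are active.*

- *(a) $W(G)=V(G)$ if and only if $V^c(G)=V(G)$.*
- *(b) If $V^c(G)>V(G)$ and all optimal centralized strategies induce the same law of $(H_T,A_T)$, then $V(G)<W(G)<V^c(G)$.*

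The reason for (a) is that trembling with probability $\theta$ costs $O(\theta)$ in utility but produces entropy of order $\theta\log(1/\theta)$.

So far the agents have retained their original histories. If the compression also forgets the past, condition (iv) protects fewer variables, and the entropy constraint can disappear.

**Theorem 4** (Compression to the current observation). *Let $G$ be a one-stage team with at least two active agents, repeated $n$ times without disclosure. Consider the signal schemes for which $S^i_t=Y^i_t$ is sufficient private information. The best compressed profile earns $nV(G)$.*

- *(a) Let $p_*$ be the least value of $p(y^{-i}\mid y^i)$ over all $i$ and all $y$ with $p(y)>0$. Let $k=\max\{1,\lceil\log_2(1/p_*)\rceil\}$. The supremum of the optimal value over these schemes lies between $nV^c(G)-k\Delta$ and $nV^c(G)$.*
- *(b) If condition (iv) is required under every profile, the supremum equals $nV^{ns}(G)$.*

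## VI. Discussion

### A. The Guessing Game

Let $G$ be the one-stage guessing game of Example 1, without the extra signals. Then $V=V^{ns}=1$ and $V^c=2$.

To compute $W$, let $e_i$ be agent $i$'s error probability. By Fano's inequality and (5),
$$1-\mathsf h(e_1)\le\mathsf I(A^1;Y^2\mid Y^1)\le\mathsf H(A^2\mid A^1,Y)\le\mathsf h(e_2).$$
Concavity of $\mathsf h$ gives $(e_1+e_2)/2\ge e_*$, where $e_*\approx0.110$ solves $\mathsf h(e_*)=1/2$. Independent errors of probability $e_*$ satisfy both constraints with equality. Hence $W=2(1-e_*)$, and the long-run values per stage are as follows.

| Setting | Largest value | Guessing game |
|---|---|---|
| Compressed profiles | $V$ | $1$ |
| Current observation retained, (iv) imposed under all profiles | $V^{ns}$ | $1$ |
| Original histories retained, or past fully disclosed | $W$ | $\approx1.78$ |
| Current observation retained, no disclosure | $V^c$ | $2$ |

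Closing the first gap in the proof of [1] thus removes the loss in this game, but not in general. For independent fair bits and $u=\mathbf 1_{\{A^1\oplus A^2=Y^1Y^2\}}$, it is well known that $V=3/4$ and $V^{ns}=1$ [7]. By Theorem 4(b), the loss is then still $1/4$ per stage.

### B. Comparison with Other Approaches

*1) Sequential no-signaling:* The sequential correlations of [16] require that an agent's later inputs do not affect the joint law of its earlier outputs and the other agent's outputs. Lemma 1 constrains only each agent's own marginal. In Example 1 the joint law of $(K^j,R^i_2)$ depends on $A^j_1$ and $Y^j_2$, and the agents exploit this dependence.

*2) Sub-no-signaling:* The strategies of [12] are one-shot and may have total mass below one. Our plans are normalized, and the slack in (3) is produced over time by the agents' own actions.

*3) Information constraints:* In [14], an informed player encodes future states in actions that a partner observes. Here the actions need not be observed by any other agent, and no future observation is known in advance. The actions serve as keys, and the signal scheme carries the messages.

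### C. Limitations

Our values are worst cases over signal schemes, and a particular model may suffer no loss. We do not contradict the structural results for the special models reviewed in [1], which have independent proofs. We also do not determine the worst case for every compression that forgets part of the past. For example, it remains open for a repeated one-stage team in which only the current observation and a noisy public record of the past are retained.

## VII. Extension to Controlled Markov Dynamics

The entropy formula does not rely on the system being reset. Consider one-step delayed sharing with a jointly observed state and time-invariant finite spaces. The common observation is $Z_{t+1}=(Y_t,A_t)$, with $Z_1$ fixed. The state $Y_t$ is drawn from $K(\cdot\mid Z_t)$, and agent $i$ sees $Y^i_t$. The utility is $u(Y_t,A_t)$. Here $P^i_t=Y^i_t$ has a time-invariant domain. Let $G_T$ denote this problem with horizon $T$.

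Let $\mathcal R$ be the set of laws $\rho$ of $(Z,Y,A)$ such that $\rho(z,y)=\rho(z)K(y\mid z)$ and $(Y,A)$ has the same law as $Z$.

**Theorem 5.** *If $K(y\mid z)>0$ for all $y,z$ and at least two agents are active, then*
$$\lim_{T\to\infty}\frac{\widehat V(G_T)}{T}=\max\Big\{\mathbb E_\rho\,u(Y,A):\ \rho\in\mathcal R,\ \ \mathsf H(A^i\mid Y^i,Z)\le\mathsf H(A\mid Y,Z)\ \text{ for all } i\Big\}.$$

## VIII. Conclusion

Information that is useless while every agent ignores it can become valuable once the agents act on it together. For the conditions of [1], with the original histories retained, we characterized its largest value by a linear program, and its largest long-run value in repeated teams by an entropy constraint. A lossless notion of private compression must therefore restrict the joint law of what the agents discard, and must do so for strategies that use it.

## Appendix

When $h_t$ is fixed, $w_{t-1}$ and $m^i_{t-1}$ denote the values of the plans along $h_t$. We write $q^i_t$ for the marginal of $q_t$ on agent $i$'s action.

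**Proof of Lemma 1.** Conditioning on $(P^i_t,C_t)$ is the same as conditioning on $H^i_t$, and conditioning on $(P_t,C_t)$ is the same as conditioning on $H_t$. Condition (i) is immediate. Under any profile, $X_t$ is independent of $R_{1:t}$ given $(H_t,A_t)$, because the signals and actions are generated from the joint history and earlier signals alone. This gives (ii). It also shows that the conditional mean of the utility is still $\bar u_t(H_t,A_t)$, so (iii) follows from (iv).

Condition (iv) says that $R^i_{1:t}$ and $H_t$ are independent given $H^i_t$ under every compressed profile $\mu$. For such a profile,
$$\mathbb P^\mu\{h_t,r^i_{1:t}\}=\mathbb P^\mu\{h_t\}\,\beta^i(r^i_{1:t}\mid h_t).$$
The stated property therefore implies (iv). Conversely, the uniformly random profile gives positive probability to every feasible $h_t$, so (iv) implies the stated property. ∎

**Proof of Theorem 1.** *Necessity.* Let $\beta$ be discardable and let $g$ induce $w$. By Lemma 1 we may define
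$$m^i_t(h^i_t,a^i_t)=\sum_{r^i_{1:t}}\beta^i(r^i_{1:t}\mid h^i_t)\prod_{\tau\le t}g^i_\tau(a^i_\tau\mid h^i_\tau,r^i_{1:\tau}).$$
Summing over $a^i_t$ and then over $r^i_t$ gives $m^i_{t-1}$. Hence $m^i$ is an individual plan.

Now sum (2) over $a^{-i}_t$, which removes the factors $g^j_t$ with $j\ne i$. Bound the factors $g^j_\tau$ with $j\ne i$ and $\tau<t$ by one. Summing over $r^{-i}_{1:t}$ then gives (3).

*Sufficiency.* Let $q$ and $\mu^i$ be strategies with plans $w$ and $m^i$. By (1) and (3), the numbers $m^i_t(h^i_t,r)-w^i_t(h_t,r)$, for $r\in\mathcal A^i_t$, are nonnegative and sum to $m^i_{t-1}-w_{t-1}$. So there is a probability vector $\nu^i_t(\cdot\mid h_t)$ with
$$(m^i_{t-1}-w_{t-1})\,\nu^i_t(r\mid h_t)=m^i_t(h^i_t,r)-w^i_t(h_t,r). \tag{6}$$

Say that agent $i$ *has complied* at time $t$ if $r^i_{1:t-1}=a^i_{1:t-1}$. Define the scheme as follows.

- If all agents have complied, draw $R_t$ from $q_t(\cdot\mid h_t)$.
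- Otherwise draw the components of $R_t$ independently. Draw $R^i_t$ from $\nu^i_t(\cdot\mid h_t)$ if agent $i$ has complied, and from $\mu^i_t(\cdot\mid h^i_t)$ if it has not.

We show by induction on $t$ that
$$\beta^i(r^i_{1:t}\mid h_t)=\prod_{\tau\le t}\mu^i_\tau(r^i_\tau\mid h^i_\tau). \tag{7}$$
The case $t=0$ is trivial. If $r^i_{1:t-1}\ne a^i_{1:t-1}$, the new signal has law $\mu^i_t$ whatever the other signals were, and (7) follows.

Suppose instead that $r^i_{1:t-1}=a^i_{1:t-1}$. By the induction hypothesis, this event has probability $m^i_{t-1}$ under $\beta(\cdot\mid h_t)$. It contains the event that all agents have complied, which has probability $w_{t-1}$. Using (6),
$$\beta^i(r^i_{1:t}\mid h_t)=w_{t-1}\,q^i_t(r^i_t\mid h_t)+(m^i_{t-1}-w_{t-1})\,\nu^i_t(r^i_t\mid h_t)=m^i_t(h^i_t,r^i_t),$$
which is (7).

By Lemma 1 the scheme is discardable. Under the profile $A^i_t=R^i_t$ all agents always comply, so the induced plan is $w$. Finally, (1), its analogues for the $m^i$, and (3) are linear constraints, and they define a nonempty compact set. ∎

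The remaining proofs use two lemmas.

**Lemma 2.** *Each $D_i$ is continuous and concave on the set of plans, and $D_i(w)\ge0$ whenever $w$ satisfies (3). If $w$ is the plan of a profile of $G$, then $D_i(w)=\sum_t\sum_{j\ne i}\mathsf H(A^j_t\mid H^j_t)$.*

*Proof.* Continuity is clear. Define
$$\Phi(w,m^i)=\sum_{h_T,a_T}\kappa(h_T)\,w_T\log_2\frac{m^i_T}{w_T},$$
where terms with $w_T=0$ vanish. Under $w$ we have $\mathbb E\{-\log_2 w_T\}=\sum_t\mathsf H(A_t\mid H_t)$. Gibbs' inequality gives $\mathbb E\{\log_2 m^i_T\}\le-\sum_t\mathsf H(A^i_t\mid H^i_t)$, with equality when $\mu^i_t$ is the conditional law of $A^i_t$ given $H^i_t$. Hence
$$D_i(w)=\max_{m^i}\Phi(w,m^i). \tag{8}$$
By the log-sum inequality, $\Phi$ is jointly concave. Individual plans form a convex set, so $D_i$ is concave.

If (3) holds, then $w_T\le w^i_T\le m^i_T$, and so $\Phi(w,m^i)\ge0$. Under a profile, the actions are independent given $H_t$ and each depends only on $H^j_t$. This gives the last assertion. ∎

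**Lemma 3.** *Let $q$ be a centralized strategy with plan $w$, and let $\mu$ be a profile with individual plans $m^i$. Let $\tau$ be the first time $t$ at which (3) fails at the realized history $H_t$, for some $i$ and $a^i_t$. The centralized strategy that follows $q$ before $\tau$, and follows $\mu$ from $\tau$ on, satisfies (3) with the same $m^i$.*

*Proof.* The event $\{\tau\le t\}$ is determined by $H_t$, so the strategy is well defined. Let $\tilde w$ be its plan. At histories with $t<\tau$ we have $\tilde w_t=w_t$, and (3) holds. At histories with $t\ge\tau$, induction gives $\tilde w_{t-1}\le m^i_{t-1}$. Therefore
$$\tilde w^i_t(h_t,a^i_t)=\tilde w_{t-1}\,\mu^i_t(a^i_t\mid h^i_t)\le m^i_t(h^i_t,a^i_t).\qquad∎$$

To apply Lemma 3, define agent $i$'s *balance* along the realized path as $B^i_t=\log_2(m^i_t/w_t)$, with $B^i_0=0$. There is no failure at time $t$ provided that
$$B^i_{t-1}\ \ge\ \log_2\frac{q^i_t(a\mid H_t)}{\mu^i_t(a\mid H^i_t)}\qquad\text{for all } i \text{ and all } a \text{ with } q^i_t(a\mid H_t)>0. \tag{9}$$

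**Proof of Theorem 2.** Let $F_k$ be the joint record of the episodes before episode $k$. Given $F_k$, any profile acts in episode $k$ as a profile of $G$. Hence $V(G^n)=nV(G)$. By Lemma 2, the maximum in (4) exists and is at least $V(G)$.

*Upper bound.* Take a plan of $G^n$ that satisfies (3). Let $H_{k,t}$ and $A_{k,t}$ denote the history and the actions within episode $k$. Agent $i$'s knowledge of the earlier episodes is a function $F^i_k$ of $F_k$. Lemma 2, applied to $G^n$, gives
$$0\le\sum_{k,t}\big[\mathsf H(A_{k,t}\mid H_{k,t},F_k)-\mathsf H(A^i_{k,t}\mid H^i_{k,t},F^i_k)\big].$$
Replacing $F^i_k$ by $F_k$ can only increase the right side.

Given $F_k$, episode $k$ is governed by a plan $w^{k,F_k}$ of $G$. We have thus shown that $\sum_k\mathbb E\,D_i(w^{k,F_k})\ge0$. Put $\bar w=\frac1n\sum_k\mathbb E\,w^{k,F_k}$. By concavity, $D_i(\bar w)\ge0$ for every $i$. The total expected utility is $nJ(\bar w)\le nW(G)$, and Theorem 1 gives the upper bound.

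*Lower bound with at most one active agent.* Suppose that only agent 1 can be active. By (5), $D_1(w)\ge0$ forces $\mathsf I(A^1_t;H_t\mid H^1_t)=0$ for all $t$. The law of $w$ is then generated by a profile, so $W(G)=V(G)$. The bound follows from $\widehat V(G^n)\ge V(G^n)$.

*Lower bound with at least two active agents.* Let $q^*$ be a strategy that attains (4), with plan $w^*$. Let $\mu^{*i}_t$ be the conditional law of $A^i_t$ given $H^i_t$ under $q^*$, chosen arbitrarily at histories of probability zero. Let $m^{*i}$ be its individual plan.

Let $L\ge0$ be the maximum of $\log_2\big(q^{*i}_t(a\mid h_t)/\mu^{*i}_t(a\mid h^i_t)\big)$ over $i$, $t$ and pairs $(h_t,a)$ of positive probability under $q^*$. This maximum is finite. Let $b\ge1$ bound $|\log_2(m^{*i}_T/w^*_T)|$ on the support of $q^*$, for all $i$. Set
$$x=2b\sqrt{n\ln n},\qquad n_0=\lceil TL+x\rceil .$$
If $n_0\ge n$, then trivially $\widehat V(G^n)\ge nW(G)-n_0\Delta$. So assume that $n_0<n$.

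Define $q$ and $\mu$ on $G^n$ as follows. In the first $n_0$ episodes, both choose all actions uniformly and independently. In each later episode they are $q^*$ and $\mu^*$, applied to the history of that episode alone. We bound the probability of failure under $q$.

In each of the first $n_0$ episodes, agent $i$'s balance increases by $\sum_t\sum_{j\ne i}\log_2|\mathcal A^j_t|\ge1$. Condition (9) holds throughout these episodes, because its right side is zero.

In a later episode, one stage lowers a balance by at most $L$, since $q^*_t(a_t\mid h_t)\le q^{*i}_t(a^i_t\mid h_t)$. So (9) holds throughout any such episode that starts with all balances at least $TL$.

The changes of agent $i$'s balance over the later episodes are independent and identically distributed. They are bounded by $b$ in absolute value, and by (8) their mean is $D_i(w^*)\ge0$. By Hoeffding's inequality, each of their partial sums is below $-x$ with probability at most $\exp(-x^2/(2nb^2))=n^{-2}$. A union bound over agents and episodes shows that a failure occurs with probability at most $N/n$.

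The strategy of Lemma 3 agrees with $q$ until a failure occurs, and by Theorem 1 it is attainable. Therefore
$$\widehat V(G^n)\ge nW(G)-n_0\Delta-\frac Nn\,n\Delta .$$
Since $n_0=O(\sqrt{n\log n})$ with constants depending only on $G$, the theorem follows. ∎

**Proof of Theorem 3.** (a) We have $V\le W\le V^c$, so it suffices to show that $V^c>V$ implies $W>V$.

Take an optimal deterministic profile and $\theta\in(0,1/2]$. At each stage, let each agent independently replace its prescribed action by a uniform one with probability $\theta$. The resulting plan $w^\theta$ satisfies $J(w^\theta)\ge V-NT\Delta\theta$.

For each $i$, some agent $j\ne i$ has a stage with at least two actions. At that stage, agent $j$ departs from its prescribed action with a probability in $[\theta/2,1/2]$. By Lemma 2, $D_i(w^\theta)\ge\mathsf h(\theta/2)$.

Let $w^c$ be an optimal centralized plan. Then $D_i(w^c)\ge-M$, where $M=\sum_{t,j}\log_2|\mathcal A^j_t|$. Put
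$$\varepsilon=\frac{\mathsf h(\theta/2)}{M+\mathsf h(\theta/2)},\qquad w=(1-\varepsilon)w^\theta+\varepsilon w^c .$$
By concavity, $D_i(w)\ge(1-\varepsilon)\mathsf h(\theta/2)-\varepsilon M=0$ for all $i$. Moreover,
$$J(w)-V\ge\varepsilon(V^c-V)-NT\Delta\theta .$$
This is positive for small $\theta$, because $\varepsilon/\theta\to\infty$ as $\theta\to0$.

(b) Some optimal centralized strategy is deterministic. So under the unique optimal law, $\mathsf H(A_t\mid H_t)=0$ for all $t$. If $W=V^c$, this law satisfies the constraints in (4), and then $\mathsf H(A^i_t\mid H^i_t)=0$ for all $i$ and $t$. Each action is then almost surely a function of the agent's own history. These functions form a profile with value $V^c$, contradicting $V^c>V$. Hence $W<V^c$, and $V<W$ follows from (a). ∎

**Proof of Theorem 4.** Under any scheme and any profile, $Y_t$ is independent of everything before time $t$. So conditions (i) and (ii) always hold, and (iii) follows from (iv). Compressed profiles earn at most $V(G)$ per stage, and this is attained.

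(a) The upper bound holds for every scheme. For the lower bound we may assume that $n>k$, since otherwise it is trivial. Let agents 1 and 2 be active, and choose surjections $b^j:\mathcal A^j\to\{0,1\}$ for $j=1,2$.

At each $t\le k$, give agent $j\in\{1,2\}$ a fresh private fair bit $K^j_t$. Let $E^j=1$ if $b^j(A^j_t)=K^j_t$ for all $t\le k$, and let $E^j=0$ otherwise. Put $j(1)=2$ and $j(i)=1$ for $i\ne1$, and let $\varepsilon=2^{-k}$.

For $t>k$, draw the signals independently across agents. If $E^{j(i)}=1$, set $R^i_t=Y^{-i}_t$. Otherwise draw $R^i_t$ from
$$\nu^i(r\mid Y_t)=\frac{p(r\mid Y^i_t)-\varepsilon\,\mathbf 1_{\{r=Y^{-i}_t\}}}{1-\varepsilon},$$
where $p(r\mid y^i)$ is the conditional probability that $Y^{-i}=r$. This is a probability vector because $\varepsilon\le p_*$.

Fix a compressed profile and an agent $i$. Condition (iv) is clear for $t\le k$. The bits $K^{j(i)}_{1:k}$ are independent of all the $Y$'s, all the actions, and agent $i$'s own bits. So, given agent $i$'s information at the end of stage $k$, the event $E^{j(i)}=1$ has probability $\varepsilon$.

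For $t>k$, given the past, the pair $(Y^i_t,R^i_t)$ has law $p(y^i)\,p(r\mid y^i)$ under both values of $E^{j(i)}$. The action $A^i_t$ depends only on $Y^i_t$ and private randomization. By induction, agent $i$'s conditional probability of $E^{j(i)}=1$ remains $\varepsilon$. Given agent $i$'s information before stage $t$, the pair $(Y_t,R^i_t)$ therefore has law
$$p(y)\big[\varepsilon\,\mathbf 1_{\{r=y^{-i}\}}+(1-\varepsilon)\,\nu^i(r\mid y)\big]=p(y)\,p(r\mid y^i).$$
This proves (iv).

Now let agents 1 and 2 choose actions with $b^j(A^j_t)=K^j_t$ for $t\le k$. Then every agent learns $Y_t$ at each $t>k$, and the team can follow a deterministic optimal centralized rule. It earns at least $nV^c(G)-k\Delta$.

(b) Suppose that (iv) holds under every profile. Since $A^i_t$ is generated from agent $i$'s information and private randomization, $\mathsf I(A^i_t;Y^{-i}_t\mid Y^i_t)=0$. So each stage earns at most $V^{ns}(G)$.

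Conversely, let $q$ attain $V^{ns}(G)$, and draw $R_t$ from $q(\cdot\mid Y_t)$ afresh at each stage. Under every profile, $(Y_t,R_t)$ is independent of the past, so (iv) holds. The profile $A^i_t=R^i_t$ earns $nV^{ns}(G)$. ∎

**Proof of Theorem 5.** For a law $\rho$ with $\rho(z,y)=\rho(z)K(y\mid z)$, put
$$d_i(\rho)=\mathsf H(A\mid Y,Z)-\mathsf H(A^i\mid Y^i,Z).$$
By the chain rule,
$$d_i(\rho)=\mathsf H(A^{-i}\mid A^i,Y,Z)+\mathsf H(Y^{-i}\mid A^i,Y^i,Z)-\mathsf H(Y^{-i}\mid Y^i,Z).$$
The first two terms are concave in $\rho$. The third is linear in $\rho$, because $K$ is fixed. So $d_i$ is concave and continuous.

The stationary law $\rho^0$ of the uniformly random profile belongs to $\mathcal R$, has full support, and satisfies $d_i(\rho^0)\ge1$ for all $i$. The feasible set in the theorem is therefore nonempty and compact. Let $\rho^*$ attain the maximum.

*Upper bound.* Here $H_t$ is equivalent to $(C_t,Y_t)$, and $H^i_t$ to $(C_t,Y^i_t)$. Take a plan that attains $\widehat V(G_T)$, and let $\rho^{C_t}$ be the law of $(Z_t,Y_t,A_t)$ given $C_t$. Theorem 1 and Lemma 2 give $\sum_t\mathbb E\,d_i(\rho^{C_t})\ge0$.

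By concavity, the average $\rho_T=\frac1T\sum_t\mathbb E\,\rho^{C_t}$ satisfies $d_i(\rho_T)\ge0$. Its expected utility is $\widehat V(G_T)/T$. Since $Z_{t+1}=(Y_t,A_t)$, the laws of $Z$ and $(Y,A)$ under $\rho_T$ differ by at most $1/T$ in total variation. Every limit point of $(\rho_T)$ is therefore feasible, which proves the upper bound.

*Lower bound.* Fix $\theta\in(0,1)$ and let $\rho=(1-\theta)\rho^*+\theta\rho^0$. This law belongs to $\mathcal R$, has full support, and satisfies $d_i(\rho)\ge\theta$.

Let $q$ and $\mu$ be uniform for the first $\lceil\theta T\rceil$ stages. No failure occurs in these stages, and every balance reaches at least $\theta T$. Afterwards let
$$q_t(a\mid h_t)=\rho(a\mid y_t,z_t),\qquad\mu^i_t(a^i\mid h^i_t)=\rho(a^i\mid y^i_t,z_t).$$
The right side of (9) is then bounded by a constant $L$ that does not depend on $T$.

In the second phase, under $q$, the process $(Z_t,Y_t,A_t)$ is an irreducible finite Markov chain with stationary law $\rho$. The increments of $B^i_t$ are a fixed function of this chain, with stationary mean $d_i(\rho)>0$. By the ergodic theorem, the infimum of their partial sums is almost surely finite from each of the finitely many initial states. A failure requires one of these infima to be below $L-\theta T$, so its probability tends to zero.

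Lemma 3, Theorem 1 and the ergodic theorem now give
$$\liminf_{T\to\infty}\frac{\widehat V(G_T)}T\ge(1-\theta)\,\mathbb E_\rho u+\theta\min u .$$
Letting $\theta\to0$ completes the proof. ∎
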